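# Approximation Thresholds, up to a Constant Factor, for Minimum Penalty Degree Constrained Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a multigraph, integers $a_v\le b_v$ for each vertex $v$, and a fixed nondecreasing penalty function $g$, we seek an orientation minimizing $\sum_v g(c_v)$, where $c_v$ is the distance from the outdegree of $v$ to $[a_v,b_v]$. We determine the approximability of this problem for every $g$, up to an absolute constant factor, in terms of two explicit parameters $\sigma$ and $\tau$. (i) On multigraphs of maximum degree at most $\Delta$, where $\Delta$ is fixed or infinite, a randomized polynomial time algorithm achieves ratio $O(\sigma(g,\Delta))$, and ratio $\Omega(\sigma(g,\Delta))$ is NP-hard. (ii) On hypergraphs of unrestricted degree, the threshold is $\Theta(\tau(g,\infty))$, and the algorithm is deterministic. (iii) The two thresholds can be exponentially far apart. For the penalty that rounds the violation up to a power of $K$, with unrestricted degree, they are $\Theta(\log K)$ and $\Theta(K)$.

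## 1. Introduction

### 1.1 Problem and summary of results

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges, and let $d(v)$ be the number of edges incident to $v$. An *orientation* $\Lambda$ assigns each edge to one of its vertices, called its tail. The *outdegree* $d^+_\Lambda(v)$ is the number of edges assigned to $v$. The same definitions apply to hypergraphs.

A *penalty function* is a nondecreasing function $g:\mathbb Z\to\mathbb Q_{\ge0}$ with $g(x)=0$ for $x\le0$. We assume that $g$ is fixed and can be evaluated in polynomial time. Given arbitrary integers $0\le a_v\le b_v$ for $v\in V$, Minimum Penalty Degree Constrained Orientation (MPDCO) asks for an orientation minimizing

$$\sum_{v\in V}\Big(g\big(d^+_\Lambda(v)-b_v\big)+g\big(a_v-d^+_\Lambda(v)\big)\Big).$$

Asahiro, Jansson, Miyano and Ono [2] introduced MPDCO and asked how its complexity depends on $g$. They solved it in polynomial time for convex $g$, also on hypergraphs. They proved inapproximability bounds of $1.3606$ for step functions and $433/432$ for a strictly concave penalty. We show that the best achievable ratio, for any $g$, is governed by two local patterns.

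**[Definition 1]** Let $R\ge1$ be an integer. An *$R$-step* of $g$ is a pair of integers $(k,w)$ with $w\ge1$ whose *height* $H=g(k+w)$ is positive and satisfies

$$g(k)\le H/R,\qquad g(k+2^Rw)\le 2H.$$

Its *length* is $2^Rw$ and its *slope* is $s=H/w$. A *wall* for this $R$-step is a pair of integers $(k',w')$ with

$$1\le w'\le w,\qquad g(k')\le 2^{-R}sw',\qquad g(k'+w')\ge sw'.$$

For $\Delta\in\mathbb N\cup\{\infty\}$, let $\tau(g,\Delta)$ be the supremum of those $R$ for which $g$ has an $R$-step of length at most $\Delta$. Define $\sigma(g,\Delta)$ in the same way, using only steps that have a wall. The supremum of the empty set is taken to be $1$.

A vertex placed at a step behaves like a set in Set Cover: it can be opened at a fixed cost, and it then takes many edges. A vertex placed at a wall behaves like an element, since it must pass edges on. In a hypergraph the hyperedges can serve as elements, so no wall is needed.

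For example, let $g(x)=1$ for all $x\ge1$. Then $(0,1)$ is an $R$-step for every $R$ and is its own wall, so $\sigma=\tau=\lfloor\log_2\Delta\rfloor$ for $\Delta\ge2$. As a second example, let $g(x)$ be the least power of $K$ that is at least $x$. For large $i$, the pair $(K^i,1)$ is a $K$-step, but $R$-steps have walls only when $R=O(\log K)$.

Our results are the following. All hidden constants are independent of $g$ and $\Delta$.

(1) On graphs of maximum degree at most $\Delta$, MPDCO has a randomized $O(\sigma(g,\Delta))$-approximation algorithm, and approximation within $\Omega(\sigma(g,\Delta))$ is NP-hard (Theorems 3 and 5). Thus the threshold is $\Theta(\sigma(g,\Delta))$ unless NP $\subseteq$ BPP.

(2) On hypergraphs of unrestricted degree, the threshold is $\Theta(\tau(g,\infty))$ unless P = NP (Theorems 2 and 5).

(3) On graphs, the threshold is $\Theta(\min\{1/p,\log\Delta\})$ for $x^p$ with $0<p\le1$. It is $\Theta(\log\Delta)$ for $\log(1+x)$ and $\Theta(\sqrt{\log\Delta})$ for $2^{\sqrt{\log_2x}}$. For the second example above, with unrestricted degree, it is $\Theta(\log K)$ on graphs and $\Theta(K)$ on hypergraphs (Corollaries 1 and 2).

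The hard graph instances use parallel edges and bounds that vary with the vertex, and $a_v$ may exceed $d(v)$. All of this is allowed in [2].

Section 2 gives the algorithm for hypergraphs, and Section 3 the algorithm for graphs. Section 4 proves the matching hardness results. Section 5 evaluates the thresholds of particular functions, and Section 6 concludes the paper.

### 1.2 Related work

The step function counts the violated vertices. This objective was studied further in [3, 4], where logarithmic ratios were obtained. Chandrasekaran, Chekuri and Kulkarni [8] proved a tight logarithmic bound for the closely related density deletion problem. With $a_v=b_v=0$, the step function gives Vertex Cover [2], for which a recent preprint [15] proves NP-hardness of every ratio below $2$.

For Set Cover with a concave cost on the part sizes, Cardinal and Dumeunier [5] analyzed the greedy algorithm through the sum $\sum_j g(j)/j$, and proved tight bounds for power means. Section 2 applies this analysis, together with Wolsey's submodular cover framework [19], to suitably chosen concave prices. Arbitrary nondecreasing costs also occur in universal facility location [14], under metric connection costs. We know of no earlier tight ratio that covers all penalty functions.

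Our lower bound needs Vertex Cover in $f$-uniform hypergraphs to be $\Omega(f)$-hard at degree $2^{O(f)}$, with an optimum that is an $O(1/f)$ fraction of the vertices in the yes case. Hardness $f-1-\varepsilon$ is known without such a degree bound [10]. Hardness logarithmic in the degree is known when the uniformity is not restricted in this way [18]. We prove the simultaneous statement directly. Cube-shaped queries and pairwise independence were used in PCPs in [17, 7], and our degree reduction uses expander clouds as in [9].

Three further ideas are borrowed. Lemma 1 is the linking property of orientations [12]. Using a rounding procedure as a separation oracle follows [6]. Lemma 5 is a one-sided variant of the sequential biasing method of [11].

## 2. Greedy algorithm for hypergraphs

In this section we turn MPDCO into a covering problem with concave prices. The construction is used for both hypergraphs and graphs.

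### 2.1 Reduction to covering

Call the two sums in the objective the *upper* and the *lower* penalty.

**[Lemma 1]** Given orientations $\Lambda_1$ and $\Lambda_2$, one can find in polynomial time an orientation whose upper penalty is at most that of $\Lambda_1$ and whose lower penalty is at most that of $\Lambda_2$.

*Proof.* Start with $\Lambda=\Lambda_1$. While some $v$ has $d^+_\Lambda(v)<\min\{a_v,d^+_{\Lambda_2}(v)\}$, reassign to $v$ an edge that $\Lambda_2$ assigns to $v$ and $\Lambda$ does not. Since $a_v\le b_v$, no upper violation increases. Each step increases the number of edges on which $\Lambda$ and $\Lambda_2$ agree. At the end, no lower violation exceeds that in $\Lambda_2$. □

It therefore suffices to approximate the two penalties separately. Each has the form $\sum_v h_v(y_v)$, where $h_v(z)=g(z+o_v)$. For the upper penalty, the *load* is $y_v=d^+_\Lambda(v)$ and $o_v=-b_v$. For the lower penalty, $y_v=d(v)-d^+_\Lambda(v)$ and $o_v=a_v-d(v)$. In a graph, each edge loads exactly one endpoint in either case. In Sections 2 and 3, OPT denotes the optimum of one such problem.

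Give each vertex $v$ *slots* numbered $1,\dots,d(v)$. For a set $X$ of slots, let $z_v(X)$ be the number of slots of $v$ in $X$, and put

$$D(X)=\min_\Lambda\sum_v\max\{0,\,y_v-z_v(X)\}.$$

Our task is to find $X$ with $D(X)=0$ and small $\sum_vh_v(z_v(X))$.

The value $D(X)$ is the total load minus the maximum flow from the edges into $X$. Hence it is computable in polynomial time, and $-D$ is monotone and submodular. Define the *gain* $\gamma_X(Y)=D(X)-D(X\cup Y)$, and say that $X$ *spans* $Y$ if this gain is zero.

The slots of one vertex are interchangeable, and each has gain at most $1$. So if $Y$ consists of slots of one vertex, then any $\gamma_X(Y)$ slots of $Y\setminus X$, together with $X$, span $Y$.

### 2.2 Blocks and prices

Fix an integer $R\ge2$ and a vertex $v$, and write $h=h_v$. Let $z_0=0$, and let $z_{i+1}$ be the least $z\le d(v)$ with $h(z)>2h(z_i)$. If there is none, put $z_{i+1}=d(v)+1$ and stop. The *block* $A_i$ consists of the slots with numbers in $[z_i,z_{i+1})$, and its *level* is $L_i=h(z_i)$. We discard $A_0$ if it is empty.

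Call an index $i\ge1$ *active* if $L_i\ge2RL_0$. For active $i$, let $m(i)$ be the least index with $2RL_{m(i)}>L_i$, so that $1\le m(i)\le i$. Put

$$k_i=z_{m(i)}-1,\qquad w_i=z_i-k_i,\qquad \ell_i=z_{i+1}-1-k_i.$$

Then $h(k_i)\le2L_{m(i)-1}\le L_i/R$ and $|A_i|\le\ell_i$. If block $i+1$ exists, then $i+1$ is active and $w_{i+1}\le\ell_i+1$. Call an active index *flat* if $\ell_i\ge2^Rw_i$.

For a block $A=A_m$, write $L_A=L_m$. Let $i^*$ be the largest flat index that is at most $m$, and let $F_A=L_{i^*}$. If there is none, put $i^*=0$ and $F_A=0$. Define the concave function

$$\theta_A(j)=\frac{2RL_m\,j}{|A|}+\sum_{i^*<i\le m,\ i\text{ active}}L_i\min\{1,j/w_i\}.$$

A *purchase* of $j\ge1$ slots of $A$ has *price* $F_A+\theta_A(j)$. Let $j_A$ be the largest integer $j\ge0$ with $\theta_A(j)<F_A$, or $0$ if $F_A=0$.

**[Lemma 2]**

(a) If the slots of $v$ in $X$ are a union of purchases of total price $P$, then $h_v(z_v(X))\le2P+4Rh_v(0)$.

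(b) We have $F_A\le L_A$ and $j_A<|A|$. The price of all of $A$ is at most $4RL_A$, and $\sum_{j=1}^{|A|}\theta_A(j)/j\le7RL_A$.

(c) If $F_A>0$, then $g$ has an $R$-step $(k,w)$ of length at most $d(v)$, with height in $[F_A,2F_A]$ and with $j_A<2^{R+1}w$.

*Proof.* (a) Let $z_i\le z_v(X)<z_{i+1}$, so that $h(z_v(X))\le2L_i$. If $i$ is not active, this is at most $4Rh(0)$.

Otherwise, at least $w_i$ purchased slots lie in blocks $A_m$ with $m\ge m(i)$. A purchase of $j$ slots from such a block has price at least $L_i\min\{1,j/w_i\}$. For $m<i$, this holds because $|A_m|\le w_i$ and $2RL_m>L_i$. For $m\ge i$, either this term occurs in $\theta_{A_m}$ or $F_{A_m}\ge L_i$. Summing over the purchases gives $P\ge L_i$.

(b) The first three claims are immediate, since the levels at least double. Let $i$ be active with $i^*<i\le m$. None of $i,\dots,m$ is flat, so $|A|\le2^{R(m-i+1)}w_i$. Thus

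$$\sum_{j\le|A|}\frac1{\max\{j,w_i\}}\le1+R(m-i+1).$$

As $L_i\le2^{i-m}L_m$, the sum in the claim is at most $(2R+2+4R)L_m\le7RL_m$.

(c) Let $i=i^*$, $w=\lfloor\ell_i/2^R\rfloor\ge w_i$ and $k=k_i+o_v$. Both $k_i+w$ and $k_i+2^Rw$ lie in $[z_i,z_{i+1})$, where $h$ takes values in $[L_i,2L_i]$. Since $h(k_i)\le L_i/R$, the pair $(k,w)$ is an $R$-step. Its length is at most $\ell_i\le d(v)$.

If $i=m$, then $j_A<|A|\le\ell_i$. If $i<m$, then $\theta_A(w_{i+1})\ge L_{i+1}>F_A$, so $j_A<w_{i+1}\le\ell_i+1$. In both cases $j_A\le\ell_i<2^{R+1}w$. □

### 2.3 The greedy algorithm

For a budget $B$, consider the following constraints on variables $x_A\in[0,1]$, one for each block:

$$\sum_AL_Ax_A\le B,\tag{1}$$

$$\sum_Ax_A\gamma_X(A)\ge D(X)\quad\text{for every set $X$ of slots.}\tag{2}$$

They are feasible when $B\ge2\,\mathrm{OPT}$. Indeed, take optimal loads $y$, and set $x_A=1$ exactly for those blocks of each $v$ that meet $\{1,\dots,y_v\}$. Then (1) holds because the levels double, and (2) holds by submodularity.

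Now fix any $x$ satisfying (1). Define the *unit price*

$$\pi_A(j)=\begin{cases}2F_A/j_A&\text{if }1\le j\le j_A,\\ 2\theta_A(j)/j&\text{if }j_A<j\le|A|.\end{cases}$$

It is nonincreasing in $j$, and $\sum_j\pi_A(j)\le15RL_A$ by Lemma 2(b). Put $W(p)=\sum_Ax_A|\{j:\pi_A(j)>p\}|$, and let $p(D)$ be the least $p\ge0$ with $W(p)\le D/20$. Call $A$ *cheap at $X$* if $\gamma_X(A)>0$ and $\pi_A(\gamma_X(A))\le p(D(X))$.

**[Lemma 3]**

(a) For every $X$, we have $\sum_{A\text{ not cheap at }X}x_A\gamma_X(A)\le D(X)/20$.

(b) For every chain $X_0\subseteq X_1\subseteq\cdots$, we have $\sum_ip(D(X_i))\,\big(D(X_i)-D(X_{i+1})\big)\le300RB$.

*Proof.* If $A$ is not cheap, then $\pi_A(j)>p(D(X))$ for all $j\le\gamma_X(A)$. This gives (a).

Since $p(\cdot)$ is nonincreasing, the sum in (b) is at most $\sum_{D\ge1}p(D)$. For each $p$, at most $20W(p)$ positive integers $D$ have $p(D)>p$. Hence the sum is at most $20\int_0^\infty W(p)\,dp\le300RB$. □

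**[Theorem 2]** If $\tau=\tau(g,\Delta)$ is finite, then MPDCO on hypergraphs of maximum degree at most $\Delta$ has a deterministic polynomial time $O(\tau)$-approximation algorithm.

*Proof.* Take $R=\tau+1$. By Lemma 2(c), every $F_A$ is zero. Start with $X=\emptyset$. While $D(X)>0$, choose a block $A$ with $\gamma=\gamma_X(A)>0$ that minimizes $\theta_A(\gamma)/\gamma$, and add $\gamma$ purchased slots of $A\setminus X$ to $X$.

For the analysis, take a feasible $x$ with $B=2\,\mathrm{OPT}$. By (2) and Lemma 3(a), a cheap block always exists. The total price is therefore $O(R\cdot\mathrm{OPT})$ by Lemma 3(b). Since $\sum_vh_v(0)\le\mathrm{OPT}$, Lemmas 2(a) and 1 complete the proof. □

## 3. Randomized algorithm for graphs

In this section we replace $\tau$ by $\sigma$ for graphs. Fixed charges $F_A$ are now present, and we handle them by random sampling. The key fact is that, in a graph, sampling at a constant rate spans *all* slots of some vertex with constant probability. After $O(R)$ samples this vertex remains unspanned only with exponentially small probability, and the absence of walls keeps the cost of repairing it under control.

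### 3.1 Two lemmas on random sets

Consider a digraph with a root $s_0$, and let $\rho(N)$ be the number of arcs entering a node set $N$. For a set $S$ of non-root nodes, let $\nu(S)$ be the maximum number of arc-disjoint paths from $s_0$ to $S$. By Menger's theorem, we can fix a set $N(S)\supseteq S$ with $s_0\notin N(S)$ and $\rho(N(S))=\nu(S)$.

**[Lemma 4]** Let $S,S'$ be independent and identically distributed. If every node lies in $N(S\cup S')$ with probability at most $2^{-9}$, then $\mathbf E\,\nu(S\cup S')\ge\frac65\,\mathbf E\,\nu(S)$.

*Proof.* Write $N=N(S\cup S')$ and $\Phi=\mathbf E\,\rho(N)$. Put $\psi_S(v)=\Pr_{S'}[v\in N]$ and $M_t(S)=\{v:\psi_S(v)\ge t\}$. Then

$$\int_0^1\rho(M_t(S))\,dt=\sum_{\text{arcs }uv}\max\{0,\psi_S(v)-\psi_S(u)\}\le\mathbf E_{S'}\,\rho(N).$$

So some $t\in[1/8,1/4]$ satisfies $\mathbf E\,\rho(M_t(S))\le8\Phi$. Put $M=M_t(S)$ and $M'=M_t(S')$. These sets are independent and avoid $s_0$. By Markov's inequality, each contains any given node with probability at most $2^{-6}$. An arc entering $M\cap M'$ enters one of the two sets and has its head in the other. Therefore

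$$\mathbf E\,\rho(M\cap M')\le2\cdot2^{-6}\cdot8\Phi=\Phi/4.$$

For each $S$, fix $\nu(S)$ arc-disjoint paths from $s_0$ to $S$. On each path, take the last arc entering $N$. Let $E_S$ consist of those of these arcs whose head is in $M$, and define $E_{S'}$ symmetrically.

Fix $S$ and one of its paths, and let $v$ be the last node of the path outside $M$. If the chosen arc has its head outside $M$, then $v\in N$. This has probability $\psi_S(v)<1/4$. Hence $\mathbf E|E_S|\ge\frac34\mathbf E\,\nu(S)$.

The arcs of $E_S\cap E_{S'}$ lie on distinct paths for $S$, and each of these paths enters $M\cap M'$. So $|E_S\cap E_{S'}|\le\rho(M\cap M')$. All arcs of $E_S\cup E_{S'}$ enter $N$, and thus $\Phi\ge\frac32\mathbf E\,\nu(S)-\Phi/4$. □

**[Lemma 5]** Let $\mathcal G$ be an upward closed family of subsets of a finite set $\mathcal C$, with a polynomial time membership test. Suppose that sampling each $A\in\mathcal C$ independently with probability $\lambda_A\le1/4$ gives a member of $\mathcal G$ with probability at least $\alpha$. Given a sample $\mathcal S_0$ drawn with probabilities $4\lambda_A$, one can find $\mathcal Y$ with $\mathcal S_0\cup\mathcal Y\in\mathcal G$ and $\mathbf E|\mathcal Y|\le\log_{3/2}(1/\alpha)$. Apart from an error event of probability $O(\varepsilon)$, this takes time polynomial in $|\mathcal C|$, $1/\alpha$ and $1/\varepsilon$.

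*Proof.* Decide on the elements one at a time. Let $Q$ be the probability of obtaining a member of $\mathcal G$ when the undecided elements are sampled with probabilities $\lambda_A$. Let the next element have probability $\lambda$. Including it multiplies $Q$ by some factor $1+d\ge1$, and excluding it multiplies $Q$ by $1-\lambda d/(1-\lambda)$.

If $d\ge1$, include the element and put it in $\mathcal Y$. If $d\le1/2$, include it exactly when it is in $\mathcal S_0$. For other values of $d$, use either rule.

The first rule multiplies $Q$ by at least $3/2$. Under the second rule, $Q$ stays positive, and the expected factor by which $1/Q$ changes is at most

$$4\lambda(1-d/2)+(1-4\lambda)(1+2\lambda d)\le1.$$

Thus $(3/2)^{|\mathcal Y|}/Q$ is a supermartingale with initial value at most $1/\alpha$. At the end, $Q$ is positive and hence equals $1$. Jensen's inequality gives the bound on $\mathbf E|\mathcal Y|$.

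By the maximal inequality, $Q$ stays above $\alpha\varepsilon$ with probability at least $1-\varepsilon$. The rules only require estimates of $Q$ and $(1+d)Q$ within five percent, which polynomially many samples then provide. □

### 3.2 Planning phase

Let $R=\sigma(g,\Delta)+1$. We may assume $2\,\mathrm{OPT}\le B\le4\,\mathrm{OPT}$: try all values $2^ih_v(z)$ with $0\le z\le d(v)$ and $1\le i\le\lceil\log_2|V|\rceil+1$, and keep the best result.

Let $x$ satisfy (1), and call a block *light* if $x_A<2^{-15}$. The planning phase starts with $X=\emptyset$ and repeats the following while $D(X)>0$.

1. If some cheap block $A$ is not light or has $\gamma_X(A)>j_A$, purchase $\gamma_X(A)$ slots of $A\setminus X$, add them to $X$, and begin the next iteration.
2. Otherwise let $\mathcal C$ be the family of cheap blocks. Let $S$ be the union of a random subfamily containing each $A\in\mathcal C$ independently with probability $20x_A$, and let $S'$ be an independent copy. By repeated sampling, do one of the following.
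   - Find a set $X\cup S$ that violates (2), and stop.
   - Find a vertex $v$ whose slots are not spanned by $X$, but are spanned by $X\cup S\cup S'$ with probability at least $2^{-10}$. Add all slots of $v$ to $X$ without paying. We call this a *loan*.

Each iteration decreases $D(X)$, and every block is always either disjoint from $X$ or spanned by $X$.

A purchase of $\gamma>j_A$ slots in Step 1 has price at most $2\theta_A(\gamma)\le\gamma\,p(D(X))$. Any other purchase has price at most $2F_A\le2^{16}L_Ax_A$, and no block is used twice. By Lemma 3(b) and (1), the total price in Step 1 is $O(RB)$.

The next lemma shows that Step 2 can be carried out. It is the only place where we use that $G$ is a graph.

**[Lemma 6]** In Step 2, suppose that $X\cup S$ violates (2) with probability at most $1/20$. Then the slots of some vertex are not spanned by $X$, but are spanned by $X\cup S\cup S'$ with probability greater than $2^{-9}$.

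*Proof.* Write $D=D(X)$, and reveal the blocks of $\mathcal C$ in order. The gain of $A$ over $X$ and the earlier sampled blocks is independent of whether $A$ is sampled, and it is at least $\gamma_{X\cup S}(A)$. Hence

$$D\ \ge\ \mathbf E\,\gamma_X(S)\ \ge\ 20\,\mathbf E\sum_{A\in\mathcal C}x_A\gamma_{X\cup S}(A)\ \ge\ 20\Big(\mathbf E\,D(X\cup S)-\frac D{20}-\frac D{20}\Big).$$

In the last inequality, one term $D/20$ accounts for the blocks that are not cheap, by Lemma 3(a). The other accounts for violations of (2). It follows that $\mathbf E\,D(X\cup S)\le3D/20$, that is, $\mathbf E\,\gamma_X(S)\ge17D/20$.

Take loads $y$ attaining $D(X)$, and regard each edge as an arc leaving the endpoint that it loads. Add a root with $\max\{0,y_v-z_v(X)\}$ arcs to each $v$, and keep only the set $T$ of vertices reachable from the root. Every $v\in T$ has $y_v\ge z_v(X)$, since otherwise reversing a path would decrease the total overload.

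For each slot of $v\in T$ outside $X$, add a node with one arc from $v$. By the augmenting path theorem, $\gamma_X(Y)$ is the maximum number of arc-disjoint paths from the root to the slot nodes in $Y$. Each $v\in T$ is overloaded or has an incident edge that does not load it, so $z_v(X)<d(v)$. Thus its slots are not spanned by $X$.

Slot nodes have no outgoing arcs, so we may choose $N(S\cup S')$ to contain no slot nodes outside $S\cup S'$. A slot node then lies in this set with probability at most $40\cdot2^{-15}<2^{-9}$. If no vertex had probability greater than $2^{-9}$, Lemma 4 would give $D\ge\frac65\cdot\frac{17}{20}D$, which is false.

Finally, if $v\in N(S\cup S')$, then adding the slot nodes of $v$ to this set does not increase its in-degree. So $X\cup S\cup S'$ spans the slots of $v$. □

It suffices to estimate the probabilities in Step 2 within $2^{-11}$. Polynomially many samples do this with exponentially small error probability.

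We run the ellipsoid method [13] on (1) and (2), using the planning phase as the separation oracle. Every inequality it returns is valid and has coefficients of polynomial size, and the system is feasible. Hence, after polynomially many calls, we obtain an $x$ satisfying (1) for which the planning phase reaches $D(X)=0$.

### 3.3 Repaying the loans

**[Theorem 3]** If $\sigma=\sigma(g,\Delta)$ is finite, then MPDCO on graphs of maximum degree at most $\Delta$ has a randomized polynomial time algorithm that returns an $O(\sigma)$-approximation with probability at least $1/2$.

*Proof.* Fix a completed planning phase. To *open* a block $A$ is to purchase its first $j_A$ slots, at price at most $2F_A\le2L_A$.

Let $t=2^{11}R$. Draw independent families $\mathcal S_0,\mathcal S_1,\dots,\mathcal S_t$ of light blocks. Each light block $A$ is put independently in $\mathcal S_0$ with probability $160x_A$, and in each other family with probability $40x_A$. Open all sampled blocks. The expected price is $O(RB)$.

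Consider a loan to $v$. Let $X$ and $\mathcal C$ be as they were just before it, and put $p=p(D(X))$ and $z=z_v(X)$. Let $\delta\ge1$ be the gain of the slots of $v$ over $X$. Define

$$\beta=h_v(z)+p\delta,\qquad K=2^{R+1}.$$

The sum of $p\delta$ over all loans is $O(RB)$ by Lemma 3(b). Each vertex receives at most one loan, and its earlier slots were purchased in Step 1. By Lemma 2(a), the sum of $\beta$ over all loans is therefore $O(RB)$.

Every $A\in\mathcal C$ is disjoint from $X$ and satisfies $1\le\gamma_X(A)\le j_A$. So $2F_A/j_A\le p$, and the opened part of $A$, together with $X$, spans $A$. Call a subfamily of $\mathcal C$ *good* if, together with $X$, it spans the slots of $v$. For $i\ge1$, the family $\mathcal S_i\cap\mathcal C$ is good with probability at least $2^{-10}$. The probability that none of these $t$ families is good is at most $e^{-2R}$. In that event we repair the loan as follows.

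*Case 1: $F_A\le K\beta$ for all $A\in\mathcal C$.* Apply Lemma 5 to $\mathcal S_0\cap\mathcal C$, with $\lambda_A=40x_A$ and $\alpha=2^{-10}$. Opening an expected $O(1)$ further blocks of $\mathcal C$ produces a good family. The expected price is $O(K\beta)$.

*Case 2: some $A\in\mathcal C$ has $F_A>K\beta$.* Let $(k,w)$ be the $R$-step given by Lemma 2(c), with height $H$ and slope $s$. Then

$$s\le\frac{2F_A}w\le K\,\frac{2F_A}{j_A}\le Kp,\qquad\text{and hence}\qquad s\delta\le K\beta<H=sw.$$

Thus $w'=\lceil K\beta/s\rceil$ satisfies $\delta\le w'\le w$. For $k'=z+o_v$ we have $g(k')\le\beta\le2^{-R}sw'$. Since $R>\sigma$, the pair $(k',w')$ is not a wall. Consequently,

$$h_v(z+\delta)\le g(k'+w')<sw'\le K\beta+s\le2K\beta.$$

Purchase in full all blocks of $v$ that meet $\{1,\dots,z+\delta\}$. They contain at least $\delta$ slots outside $X$, so together with $X$ they span the slots of $v$. By Lemma 2(b), their price is at most $8R\,h_v(z+\delta)\le16RK\beta$.

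Let $Z$ be the set of all purchased slots. For every loan, $X\cup Z$ spans the borrowed slots. By induction along the planning phase, $Z$ spans every set $X$ that occurred, and so $D(Z)=0$.

The expected price of the repairs is $O(e^{-2R}RK)\sum\beta=O(RB)$. By Lemma 2(a), the expected penalty is $O(R\cdot\mathrm{OPT})$. Make all sampling errors sufficiently unlikely, and apply Markov's inequality to the upper and the lower problem. Lemma 1 then gives the theorem. □

## 4. Hardness for every penalty function

In this section we show that Theorem 3 is tight, and that Theorem 2 is tight for unrestricted degree. Section 4.1 proves a gap theorem for Vertex Cover in hypergraphs. Section 4.2 embeds it in MPDCO.

### 4.1 Vertex cover in hypergraphs of bounded degree

Here a hypergraph is a list of tuples. Repeated entries and repeated tuples are allowed, and degrees count occurrences. Every tuple that we construct has at least two distinct entries.

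We use the following consequence of [1, 16]. For each $\delta>0$, there are finite sets $I,J$ for which the following problem is NP-hard. The input is a bipartite graph with a map $\phi_e:I\to J$ on each edge $e=(u,v)$. Each $u$ is to receive a label $j\in J$ and each $v$ a label $i\in I$, and $e$ is satisfied if $\phi_e(i)=j$. The task is to decide whether all edges can be satisfied, or at most a $\delta$ fraction.

**[Lemma 7]** Let $q=2^r\ge2$, and let $0<\eta<1$ be rational. For a list of $3q$-tuples, let $\mu$ be the distribution of a random entry of a random tuple. It is NP-hard to distinguish the following cases.

- *Yes:* some vertex set of measure $1/q$ meets at least a $1-\eta$ fraction of the tuples.
- *No:* every $[0,1]$-valued function $A$ on the vertices with $\mathbf E_\mu A\ge5/6$ satisfies $\mathbf E\prod_{i=1}^{3q}A(v_i)\ge2^{-q}-\eta$, where $(v_1,\dots,v_{3q})$ is a random tuple.

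*Proof.* Let $\Omega=\mathbb F_2^r$. The vertices are the pairs $(u,x)$ with $x\in\Omega^J$ and the pairs $(v,y)$ with $y\in\Omega^I$.

A uniform vector $\xi\in\Omega^{2q}$ has no zero entry with probability less than $e^{-2}$. A uniform linear map $T:\Omega\to\Omega$ is invertible with probability more than $1/4$. Couple them so that $T$ is invertible whenever $\xi$ has no zero entry. A tuple is drawn as follows.

1. Choose a random edge $e=(u,v)$. For each $j\in J$, draw $(\xi_j,T_j)$ independently from the coupling.
2. For $1\le t\le2q$, define $x^t\in\Omega^J$ by $x^t_j=\xi_j(t)$.
3. Draw a uniform $y\in\Omega^I$. For $\omega\in\Omega$, put $y^\omega_i=y_i+T_{\phi_e(i)}\omega$. Then resample each entry of each $y^\omega$ independently with probability $\eta$.
4. Output the $2q$ vertices $(u,x^t)$ and the $q$ vertices $(v,y^\omega)$.

Each $x^t$ and each $y^\omega$ is uniform. Clearing denominators turns this distribution into a list of polynomial size.

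Suppose a labeling satisfies all edges. Take the vertices $(u,x)$ and $(v,y)$ whose string is zero at the label of $u$ or $v$. This set has measure $1/q$. Let $j=\phi_e(i)$ and $i$ be the labels on $e$. Either $\xi_j$ has a zero entry, or $y_i+T_j\omega=0$ for some $\omega$. So the tuple is met with probability at least $1-\eta$.

Now suppose that at most a $\delta$ fraction of the edges can be satisfied. Let $A_u$ and $A_v$ be the restrictions of $A$, with means $1-\epsilon_u$ and $1-\epsilon_v$. Let $\tilde A_v$ be $A_v$ averaged over the resampling. For a fixed edge, the expected product is $\mathbf E[\Phi\Psi]$, where

$$\Phi=\prod_tA_u(x^t),\qquad\Psi=\mathbf E_y\prod_\omega\tilde A_v(y+T\omega),\qquad(T\omega)_i=T_{\phi_e(i)}\omega.$$

*The means.* Clearly $\mathbf E\Phi=(1-\epsilon_u)^{2q}$. The images under $T$ of a basis of $\Omega$ are independent uniform elements of a subgroup of $\Omega^I$. For any real function $F$ and a uniform element $b$ of this subgroup,

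$$\mathbf E_{y,b}F(y)F(y+b)=\mathbf E_y\big(\mathbf E_bF(y+b)\big)^2\ge(\mathbf EF)^2.$$

Applying this $r$ times, with Jensen's inequality, gives $\mathbf E\Psi\ge(1-\epsilon_v)^q$. The hypothesis on $A$ says that $\mathbf E_e(2\epsilon_u+\epsilon_v)\le1/2$. Therefore

$$\mathbf E_e[\mathbf E\Phi\cdot\mathbf E\Psi]\ge\mathbf E_e\max\{0,1-2\epsilon_u-\epsilon_v\}^q\ge2^{-q}.$$

*The covariance.* Let $\mathrm{Inf}_i=\mathbf E\,\mathrm{Var}_{y_i}\tilde A_v$. Fourier expansion gives $\sum_i\mathrm{Inf}_i\le\max_nn(1-\eta)^{2n}\le1/\eta$. Put $I_j=\sum_{i\in\phi_e^{-1}(j)}\mathrm{Inf}_i$.

We claim that changing $T_j$ alone changes $\Psi$ by at most $2^{q+1}I_j$. Write $\tilde A_v=P+Q$, where $P$ is the average of $\tilde A_v$ over the coordinates in $\phi_e^{-1}(j)$. Then $|P|,|Q|\le1$ and $\mathbf EQ^2\le I_j$. Expand the product in $\Psi$ into $2^q$ terms. The term without $Q$ does not depend on $T_j$. A term with exactly one factor $Q$ vanishes on averaging over those coordinates of $y$. Every other term is at most $\mathbf EQ^2$ in absolute value, by the Cauchy–Schwarz inequality. This proves the claim.

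Reveal the pairs $(\xi_j,T_j)$ in a fixed order, and let $\Phi_j,\Psi_j$ be the martingale differences of $\Phi,\Psi$. The numbers $p_j=\mathbf E\Phi_j^2$ depend only on $u$ and sum to at most $1$. By the claim,

$$|\mathrm{Cov}(\Phi,\Psi)|=\Big|\sum_j\mathbf E\,\Phi_j\Psi_j\Big|\le2^{q+1}\sum_j\sqrt{p_j}\,I_j.$$

Independently give $u$ label $j$ with probability at least $p_j$, and give $v$ label $i$ with probability at least $\eta\,\mathrm{Inf}_i$. This satisfies an expected fraction at least $\eta\,\mathbf E_e\sum_jp_jI_j$ of the edges, so that quantity is at most $\delta$. By the Cauchy–Schwarz inequality, $\mathbf E_e|\mathrm{Cov}(\Phi,\Psi)|\le2^{q+1}\sqrt\delta/\eta$. This is at most $\eta$ when $\delta$ is small enough. □

**[Theorem 4]** There is an absolute constant $c_0\ge1$ with the following property. For each power of two $q\ge16$, there is $\Delta_0\le2^{c_0q}$ such that, for a $\Delta_0$-regular hypergraph of $3q$-tuples on $N$ vertices, it is NP-hard to decide whether the minimum vertex cover has size at most $2N/q$ or more than $N/6$.

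*Proof.* Put $f=3q$ and $\varepsilon=2^{-q-2}$. For some $d=(f/\varepsilon)^{O(1)}$, one can construct $d$-regular multigraphs of every order whose nontrivial normalized eigenvalues are at most $\varepsilon/f$ in absolute value; see [9].

By Hoeffding's inequality and a union bound, there is a multiset of $\lceil fd/\varepsilon^2\rceil$ points of $\mathbb Z_d^f$ that estimates the density of each of the $2^{fd}$ product sets within $\varepsilon$. Let $\mathcal P$ be the multiset union of its $d$ shifts along $(1,\dots,1)$. Then $\mathcal P$ has the same property, and each of its coordinates is exactly uniform. Put $\Delta_0=|\mathcal P|=2^{O(q)}$.

Apply Lemma 7 with $\eta=\min\{\varepsilon,1/\Delta_0\}$. The new vertices are the $N$ occurrences $(e,i)$, where $e$ is a tuple and $i$ is a position. The occurrences of an old vertex form its *cloud*, on which we place one of the expanders. For each $e$ and each $c\in\mathcal P$, create the tuple whose $i$th entry is the $c_i$th neighbor of $(e,i)$. The result is $\Delta_0$-regular and has $N\Delta_0/f$ tuples.

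In the yes case, the clouds of the given set contain $N/q$ vertices and miss at most $\eta N\Delta_0/f\le N/q$ tuples. Adding one entry from each missed tuple gives a cover of size at most $2N/q$.

In the no case, let $U$ be any set of at least $5N/6$ new vertices. Let $A(v)$ be the density of $U$ in the cloud of $v$, and let $A'(e,i)$ be its density among the neighbors of $(e,i)$. By the eigenvalue bound, the average over all occurrences of $|A'(e,i)-A(v_i)|$ is at most $\varepsilon/f$. The fraction of new tuples contained in $U$ is thus at least

$$\mathbf E_e\prod_iA'(e,i)-\varepsilon\ \ge\ \mathbf E_e\prod_iA(v_i)-2\varepsilon\ \ge\ 2^{-q}-3\varepsilon>0.$$

So the complement of $U$ is not a cover. □

### 4.2 Reduction to orientation

**[Theorem 5]** There is an absolute constant $c>0$ such that the following hold for every $g$, every $\Delta\in\mathbb N\cup\{\infty\}$, and every constant $\alpha\ge1$.

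(a) If $\alpha<c\,\sigma(g,\Delta)$, it is NP-hard to approximate MPDCO within $\alpha$ on graphs of maximum degree at most $\Delta$.

(b) If $\alpha<c\,\tau(g,\infty)$, it is NP-hard to approximate MPDCO within $\alpha$ on hypergraphs.

*Proof.* Take an $R$-step $(k,w)$ with $R>\alpha/c$, of height $H$ and slope $s$. Let $q$ be the largest power of two with $10f^22^{c_0q}\le2^R$, where $f=3q$. Then $q\le R$ and $q=\Omega(R)$. If $c$ is small enough, then $q>72\alpha$. Take a hypergraph from Theorem 4. We construct instances with optimum at most $6NH/q$ in the yes case and at least $NH/12$ in the no case.

(a) Here we choose the step to have length at most $\Delta$ and a wall $(k',w')$. For any integer $o$, the bounds $a_v=\max\{0,d(v)+o\}$ and $b_v=\max\{a_v,d(v)\}$ make $v$ pay $g(o+\text{indegree})$.

Each vertex of the hypergraph becomes a *set vertex*, which pays $g(k+\text{indegree})$. Each tuple is replaced by $n'=\lceil w/w'\rceil$ *element vertices*; note that $n'w'\le2w$. Join each of them to each entry of the tuple by $u=(2f+1)w'$ parallel edges. Taking $o=k'-(f-1)u$ makes an element vertex pay $g(k'+u-\text{outdegree})$. The degrees are $\Delta_0n'u$ and $fu$, and both are at most $2^Rw\le\Delta$.

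In the yes case, each element vertex directs $u$ edges toward one vertex of the cover and receives all its other edges. Cover vertices pay at most $2H$ each, and other set vertices at most $H/R$. The element vertices of one tuple pay at most $n'2^{-R}sw'\le2^{1-R}H$ in total. The penalty is at most

$$\frac{4NH}q+\frac{NH}R+\frac{N\Delta_0}f\,2^{1-R}H\le\frac{6NH}q.$$

In the no case, take any orientation, and call a set vertex *open* if its indegree is at least $w$. An open vertex pays at least $H$. Consider a tuple with no open entry. Its element vertices have total outdegree less than $fw$, so fewer than $w/(2w')\le n'/2$ of them have outdegree greater than $2fw'$. Each of the others pays at least $g(k'+w')\ge sw'$. Together they pay at least $H/2$.

The open vertices, together with one entry of each such tuple, form a cover. The penalty is therefore at least $(H/2)(N/6)$.

(b) We may assume $k\ge0$, since otherwise $(0,k+w)$ is also an $R$-step. Replace each tuple by $2fw$ copies of the corresponding hyperedge. Join each vertex to a new twin by $2k$ parallel edges, and set all bounds to zero.

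In the yes case, split the twin edges evenly and assign the hyperedges to the cover. Every outdegree is at most $k+2fw\Delta_0\le k+2^Rw$, and it equals $k$ outside the cover. The penalty is at most $4NH/q+2NH/R\le6NH/q$.

In the no case, the vertices that receive at least $2w$ of the copied hyperedges form a cover. For each of them, either it or its twin has outdegree at least $k+w$. The penalty is at least $NH/6$. □

## 5. Thresholds for typical penalty functions

We now evaluate the two parameters. Note that an $R$-step with $g(k)\le2^{-R}H$ is its own wall.

If $g$ is convex and $R\ge2$, then $g(k)\le H/R$ implies $g(k+2^Rw)\ge H+3(H-g(k))>2H$. Thus $\sigma=\tau=1$, in agreement with the exact algorithm of [2].

**[Corollary 1]** Let $g$ be nonzero and concave on the nonnegative integers. Let $\kappa$ be the supremum of the integers $R\ge1$ such that $g(2^Rw)\le2g(w)$ for some $w\ge1$ with $2^Rw\le\Delta$, or $1$ if there is none. Then $\kappa\le\sigma(g,\Delta)\le\tau(g,\Delta)\le2\kappa+1$. In particular, the threshold on graphs is $\Theta(\kappa)$.

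*Proof.* For $R$ and $w$ as in the definition of $\kappa$, the pair $(0,w)$ is an $R$-step and its own wall.

Conversely, take an $R$-step $(k,w)$ with $R\ge2$ and length at most $\Delta$. As before, we may assume $k\ge0$. Subadditivity gives $g(w)\ge H-g(k)\ge H/2$, so $g(2^Rw)\le4g(w)$. With $R'=\lfloor R/2\rfloor$, the function $g$ at most doubles on $[w,2^{R'}w]$ or on $[2^{R'}w,2^{2R'}w]$. Hence $R'\le\kappa$. □

Direct substitution gives the following thresholds on graphs, for $\Delta\ge2$.

| $g(x)$ for $x\ge1$ | Threshold |
|---|---|
| $x^p$ with $0<p\le1$ | $\Theta(\min\{1/p,\log\Delta\})$ |
| $2^{\sqrt{\log_2x}}$ | $\Theta(\sqrt{\log\Delta})$ |
| $\log(1+x)$, $x/(1+x)$, or $1$ | $\Theta(\log\Delta)$ |

To make these functions rational, round each positive increment $g(x)-g(x-1)$ down to a power of two. This preserves concavity and changes $g$ by a factor of at most $2$. By the halving argument just used, it changes $\kappa$ by at most a constant factor.

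**[Corollary 2]** Let $K\ge2$ be an integer, and for $x\ge1$ let $g(x)$ be the least power of $K$ that is at least $x$. With unrestricted degree, the threshold is $\Theta(\log K)$ on graphs and $\Theta(K)$ on hypergraphs.

*Proof.* For large $i$, the pair $(K^i,1)$ is an $R$-step for every $R\le K$. It is its own wall when $2^R\le K$. This gives both lower bounds.

Since $g(x)\ge x$ and $k>-w$, every $R$-step has slope $s\ge(2^R-1)/2$. On the other hand, $g(k+w)>Kg(k)$ forces $k\le w$, and hence $g(k+w)\le2Kw$. If $R>K$, apply this to the step itself. If $2^R>K$ and the step has a wall, apply it to the wall. In either case $s\le2K$, so $2^R\le4K+1$. Thus $\tau\le\max\{K,\log_2(4K+1)\}$ and $\sigma\le\log_2(4K+1)$. □

## 6. Concluding remarks

We determined the approximation threshold of MPDCO within an absolute constant factor for every penalty function, on graphs with any degree bound and on hypergraphs of unrestricted degree. Although convex penalties behave alike in the two settings, general penalties can separate them exponentially.

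We did not optimize the constants, and our theorems do not decide exact solvability when $\sigma$ is small. It remains open whether Theorem 3 can be derandomized, and whether Theorem 5(a) holds on simple graphs with $b_v\le d(v)$. The threshold for hypergraphs with a given finite degree bound is also left open.
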